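# Error bounds and worst cases for the fixed points of certificate-preserving state reduction of recurrent equilibrium networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recently proposed iteration of projections reduces the state dimension of a recurrent equilibrium network (REN) while keeping its contraction and robustness certificate. This article bounds the squared $h_2$-error of the linear block at the fixed points of that iteration, and constructs examples that limit any such bound. Let $r$ be the reduced order, $d\ge2$ the number of neurons plus inputs, and $\sigma_{r+1}$ the first neglected Hankel singular value, computed with the scaled certificate in place of the observability Gramian. At every attracting fixed point, the squared error is at most $3rd\,\sigma_{r+1}^2$. For contraction rates near one it can reach $(r/3+d-2)\sigma_{r+1}^2$, so the best constant grows linearly in each of $r$ and $d$ separately. Without attraction, some fixed point obeys a bound of this type for almost every REN with $n$ states, with a constant depending on the dimensions and the rate, if and only if $\min(n-r,d-1)$ is even. If this number is odd and $r$ is even, there is an open set of certified RENs whose linear blocks are almost of order one, and for which every fixed point has a relative error close to 100%.

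## I. INTRODUCTION

Recurrent equilibrium networks (RENs) [2] connect a linear time-invariant (LTI) block to static activation functions. Their training returns a quadratic certificate of contraction and robustness. Shakib [1] showed that projecting the state orthogonally in the metric of this certificate keeps both properties, whatever the target subspace. The subspace is then chosen by an iteration modelled on the SVD-rational Krylov algorithm ISRK [3]. At a fixed point, the reduced LTI block meets part of the first-order conditions for $h_2$-optimality [1, Theorem 4]. This article asks how far that statement can be strengthened to a guarantee of accuracy.

For scalar systems there is a classical answer. With white inputs, every fixed point of the closely related Steiglitz–McBride iteration has an $h_2$-error no larger than the first neglected Hankel singular value [4], and a fixed point exists under mild conditions [5]. The LTI block of a REN has several inputs, however, because every neuron feeds it. Stationary points of two multivariable Steiglitz–McBride schemes, with an a priori bound, are treated in [6]; only part of the abstract of that work was available to me. For the iteration of [1], no bound by the first neglected singular value can follow from stationarity alone, as Section IV shows. The bound proved here uses the *local stability* of the fixed point.

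Local stability has been studied for two-sided rational Krylov iterations, as a convergence question for symmetric systems [7]. One-sided iterations like that of [1] are used for port-Hamiltonian systems [8], where the choice of certificate is known to affect accuracy [9]. Two tools are borrowed from elsewhere. The orthogonal factorization used to describe a fixed point appears in the analysis of recursive low-rank Gramians [10]. Index counts were applied to critical points of the $h_2$-error in [11]; see [12] for a recent algebraic count.

The contributions are the following.

- **Upper bound:** every attracting fixed point satisfies an a priori and an a posteriori error bound, with a constant independent of the state dimension and of the contraction rate.
- **Lower bounds:** for rates near one, the a priori constant must grow linearly with the reduced order, already for one neuron and one input. The a posteriori constant is optimal within a factor of 18.
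- **Accuracy without attraction:** the dimensions for which an accurate fixed point exists generically are determined exactly.

Section II recalls the reduction method, and Section III states the results. Section IV gives a three-state example, and Section V concludes. The proofs are in the appendices.

**Notation:** The spectral norm is $\|\cdot\|$, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The column space and pseudoinverse of $L$ are $\operatorname{col}L$ and $L^+$. The standard basis vectors are $e_i$, and $|x|_P^2=x^\top Px$. The manifold of $k$-dimensional subspaces of $\mathbb R^n$ is $\mathrm{Gr}(k,n)$.

## II. CERTIFICATE-PRESERVING REDUCTION OF RENs

### A. Model class and certificates

A REN with $n$ states, $q\ge1$ neurons, $m\ge1$ inputs and $p$ outputs is

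$$
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix},\qquad w_t=\phi(v_t),
$$

where $\phi$ acts entrywise and has slopes in $[0,1]$. Biases affect neither the iteration nor the $h_2$-error, and are omitted. Put

$$B=[B_1\ \ B_2],\qquad C=[C_1^\top\ \ C_2^\top]^\top,\qquad d=q+m .$$

A matrix $P\succ0$ certifies the rate $\bar\alpha\in(0,1]$ and the incremental gain $\gamma$ if, for some diagonal $\Lambda\succ0$ and all $(x,w,u)\ne0$,

$$
|Ax+B_1w+B_2u|_P^2+2w^\top\Lambda(v-w)<\bar\alpha^2|x|_P^2+\gamma|u|^2-\gamma^{-1}|y|^2. \tag{1}
$$

Here $v$ and $y$ are the outputs of the LTI block. This condition, like every other certificate condition in [1, Theorem 1], implies $A^\top PA\prec\bar\alpha^2P$. The upper bounds below use nothing else.

From now on, coordinates are chosen so that $P$ is a multiple of $I$. Thus

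$$\alpha:=\|A\|<\bar\alpha\le1 .$$

**Remark 1.** Every triple $(A,B,C)$ with $\|A\|<\bar\alpha$ belongs, after scaling $C$, to a REN satisfying (1) with any prescribed $\gamma>0$. Take $D_{ij}=0$, $\Lambda=I$ and $P=cI$. For small $c$, (1) holds with $C=0$, and hence for all small $C$. Scaling $C$ changes none of the error ratios below. It therefore suffices to construct examples as triples.

### B. The iteration

Let $1\le r<n$, and let $V$ be an orthonormal basis of $\mathcal V\in\mathrm{Gr}(r,n)$. The projection of [1] keeps $\phi$ and the $D_{ij}$, and sets

$$\hat A=V^\top AV,\qquad \hat B=V^\top B,\qquad \hat C=CV .$$

Define

$$
\Phi(\mathcal V)=\operatorname{col}Y,\qquad\text{where}\quad Y=AY\hat A^\top+B\hat B^\top. \tag{2}
$$

This is one step of [1, Algorithm 1]. Indeed, suppose that $\hat A=S\operatorname{diag}(\pi_i)S^{-1}$ with all $\pi_i\neq0$, and let $b_i$ be the rows of $S^{-1}\hat B$. The columns of $YS^{-*}$ are $(I-\bar\pi_iA)^{-1}Bb_i^*$. Up to scaling, these are the Krylov vectors used in [1], with shifts $1/\bar\pi_i$.

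**Definition 1.** A *fixed point of order $r$* is a subspace $\mathcal V\in\mathrm{Gr}(r,n)$ with $\Phi(\mathcal V)=\mathcal V$. It is *attracting* if the derivative $D\Phi(\mathcal V)$ has spectral radius below one, and *unstable* if that radius exceeds one. It is *regular* if $\hat A$ has distinct nonzero eigenvalues.

Regular fixed points are the ones considered in [1]. The zero subspace counts as a regular fixed point of order zero.

### C. Error measure

The squared $h_2$-error of the LTI block is

$$\mathcal J(\mathcal V)=\sum_{t\ge0}\|CA^tB-\hat C\hat A^t\hat B\|_F^2 .$$

Deleting all states gives the error $\mathcal J_0=\sum_{t\ge0}\|CA^tB\|_F^2$. Introduce the Gramians

$$X=AXA^\top+BB^\top,\qquad O=A^\top OA+C^\top C,\qquad \hat X=\hat A\hat X\hat A^\top+\hat B\hat B^\top,$$

and put

$$\sigma_j^2=\|O\|\,\lambda_j(X),\qquad \hat\sigma_r^2=\|O\|\,\lambda_r(\hat X).$$

The $\sigma_j$ are the Hankel singular values obtained when $O$ is replaced by the smallest multiple of $P$ that dominates it. If $P$ is proportional to $O$, they are the usual Hankel singular values, and (2) is the tangential form of ISRK.

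## III. ACCURACY OF THE FIXED POINTS

### A. An error bound from local stability

**Theorem 1.** *For every certified REN, every fixed point of order $r$ that is not unstable satisfies*

$$\mathcal J\le 3rd\,\min\{\sigma_{r+1}^2,\ \hat\sigma_r^2\}.$$

*Proof:* See Appendix A. ∎

The bound with $\sigma_{r+1}$ is available before the iteration is run. The bound with $\hat\sigma_r$ needs only $\|O\|$ and the reduced model. The proof shows that a large error forces a large trace of the linearized iteration, and hence an eigenvalue outside the unit disc.

### B. Lower bounds

In the scalar bound of [4], the constant equals one at every order. One might therefore expect the factor $r$ in Theorem 1 to be an artefact of taking a trace. It is needed as soon as $d=2$.

**Theorem 2.** *Let $r,q,m\ge1$, $n=r+d-1$, $p\ge n-q$, $\gamma>0$ and $\bar\alpha=1$. For each of the following inequalities, there is a REN satisfying (1), with $P$ proportional to $O$, and a regular attracting fixed point of order $r$ at which the inequality holds:*

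1. $\mathcal J\ge(r/3+d-2)\,\sigma_{r+1}^2>0$;
2. $\mathcal J\ge\tfrac13r(d-1)\,\hat\sigma_r^2>0$.

*Proof:* See Appendix B. ∎

The best a priori constant thus lies between $r/3+d-2$ and $3rd$. It is $\Theta(r)$ for each fixed $d\ge2$, and $\Theta(d)$ for each fixed $r$. The best a posteriori constant lies between $rd/6$ and $3rd$.

**Remark 2.** The loss in item 1 is caused by the iteration. For $d=2$, projecting onto the $r$ leading eigenvectors of $X$ also preserves the certificate. Since $P$ is proportional to $O$, this is balanced truncation of a single state. Its $h_\infty$-error is at most $2\sigma_{r+1}$ [13], so it has $\mathcal J\le8\sigma_{r+1}^2$ for every $r$.

### C. Accuracy without attraction

Damping or Newton's method could be used to reach unstable fixed points. Whether an accurate one is available depends on the parity of

$$s=\min(n-r,\ d-1).$$

**Theorem 3.** *For Lebesgue-almost every pair $(A,B)$ with $\alpha=\|A\|<1$, and for every $C$, the following holds. If $s$ is even, there is a regular fixed point of order $r$ with*

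$$\mathcal J\le d\,(1-\alpha^2)^{-r}\sigma_{r+1}^2. \tag{3}$$

*If $s$ is odd, (3) holds at a regular fixed point of order $r$ or $r-1$.*

*Proof:* See Appendix C. ∎

For odd $s$, no constant makes such a bound valid at the prescribed order.

**Theorem 4.** *Let $s$ be odd, $\bar\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There is a nonempty open set of triples $(A,B,C)$ with $\|A\|<\bar\alpha$ on which the following holds.*

1. *If $r$ is even, then $\sigma_2^2<\varepsilon\mathcal J_0$, and some $\mathcal V\in\mathrm{Gr}(r,n)$ has $\mathcal J<\varepsilon\mathcal J_0$. Yet every fixed point of order $r$ has $\mathcal J>(1-\varepsilon)\mathcal J_0$.*
2. *If $r$ is odd, there is no fixed point of order $r$.*

*Proof:* See Appendix D. ∎

By Remark 1, these examples occur among robust RENs of every rate and gain bound. Item 1 is not vacuous: Appendix C also shows that fixed points of even order exist almost everywhere. For small $\varepsilon$, all fixed points in item 1 are unstable by Theorem 1.

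When $n\ge r+d-1$, Theorems 3 and 4 say that an accurate fixed point is generically guaranteed exactly when the number of neurons plus inputs is odd.

## IV. EXAMPLE

Take $q=m=p=1$, $D_{ij}=0$, $0<\delta\le0.1$, and

$$
A=\begin{bmatrix}0&0&0\\ \delta&1/4&-1/4\\ 0&1/4&1/4\end{bmatrix},\qquad B_1=\delta e_3,\quad B_2=e_1,\quad C_1=\tfrac12e_2^\top,\quad C_2=e_1^\top .
$$

For $P=I$, $\Lambda=1$, $\bar\alpha=0.8$ and $\gamma=2$, the right side of (1) exceeds the left side by at least

$$(0.14-2\delta^2)|x|^2+(1-2\delta^2)w^2+u^2 .$$

The REN is therefore certified. Its output is $y_t=u_{t-1}$, and projection onto any plane containing $e_1$ reproduces this output exactly.

Let $A_0$ be the lower right $2\times2$ block of $A$. By (2), the plane spanned by $e_1$ and $(0,z)$ is mapped to the plane spanned by $e_1$ and $(0,(I-A_0/4)^{-1}z)$. It turns through the angle $\arctan(1/15)$ at every step, so none of these planes is fixed.

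The argument of Appendix D shows that a fixed plane either contains $e_1$ or is orthogonal to it. The plane $e_1^\perp$ is fixed, with poles $(1\pm i)/4$. Thus the *only* fixed point of order two gives $\hat y\equiv0$, although it has all the properties asserted in [1, Theorem 4]. This supports the practice, used in the experiment of [1], of keeping the best iterate.

## V. CONCLUSIONS

Attracting fixed points of the certificate-preserving iteration satisfy a singular value bound. Its constant must grow linearly with the reduced order, in contrast to the scalar case. Without attraction, a generic guarantee at the prescribed order is possible exactly when $\min(n-r,d-1)$ is even.

The joint growth of the a priori constant, between $r+d$ and $rd$, is not determined here. The constant in (3) is not claimed to be sharp. All theorems concern the LTI block and the certificate supplied to the iteration; they do not bound the nonlinear output error.

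## APPENDIX A: Proof of Theorem 1

An algebraic description of the fixed points comes first. Call a pair $Z,E\succeq0$ a *splitting* of $(A,B)$ if

$$Z+E=AZA^\top+BB^\top=:M,\qquad ZE=0 .$$

Its *order* is $\operatorname{rank}Z$. The matrices $Z,E,M$ commute, and the nonzero eigenvalues of $M$ are those of $Z$ together with those of $E$.

For $\mathcal V\in\mathrm{Gr}(k,n)$, put $\Pi=VV^\top$, $\Pi^\perp=I-\Pi$ and $Z(\mathcal V)=V\hat XV^\top$. Since $\|A\|<1$, this is the only $n\times n$ matrix satisfying

$$Z=\Pi(AZA^\top+BB^\top)\Pi. \tag{4}$$

Tangent vectors at $\mathcal V$ are matrices $\Delta=\Pi^\perp\Delta\Pi$. Hence

$$\xi(\mathcal V)=-\Pi^\perp\big(AZ(\mathcal V)A^\top+BB^\top\big)\Pi$$

is a smooth vector field on $\mathrm{Gr}(k,n)$.

**Lemma 1.** *Let $\|A\|<1$.*

1. *$\xi(\mathcal V)=0$ if and only if $\operatorname{col}Z\subseteq\mathcal V\subseteq\ker E$ for some splitting. In that case $Z=Z(\mathcal V)$.*
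2. *Every splitting has $\operatorname{rank}E\le d$ and $X-M=\sum_{t\ge1}A^tE(A^\top)^t\succeq0$.*
3. *The fixed points of order $k$ are the spaces $\operatorname{col}Z$ of the splittings of order $k$. At a fixed point, $\mathcal J=\operatorname{tr}(OE)$.*

*Proof:* 1) If $\xi=0$, then $\Pi$ commutes with $M=AZ(\mathcal V)A^\top+BB^\top$, and one takes $E=\Pi^\perp M\Pi^\perp$. Conversely, the inclusions give $M\Pi=\Pi M\Pi=Z$. So (4) holds and $\xi=0$.

2) The rank bound follows from $\operatorname{rank}M\le\operatorname{rank}Z+d$. The series follows from

$$X-Z=A(X-Z)A^\top+E. \tag{5}$$

3) By (2), $\tilde Y=YV^\top$ is the unique solution of $\tilde Y=(A\tilde YA^\top+BB^\top)\Pi$. If $\operatorname{col}\tilde Y=\mathcal V$, then $\tilde Y$ solves (4). Hence $Z(\mathcal V)=\tilde Y=M\Pi$ has rank $k$, and $\xi=0$. Conversely, a splitting with $\operatorname{col}Z=\mathcal V$ has $Z=M\Pi$, so $\tilde Y=Z$. Finally,

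$$\mathcal J=\operatorname{tr}C(X-\tilde Y-\tilde Y^\top+Z)C^\top=\operatorname{tr}C(X-Z)C^\top,$$

and this equals $\operatorname{tr}(OE)$ by (5). ∎

*Proof of Theorem 1.* Let $(Z,E)$ be the splitting of the fixed point. Write $Z=LL^\top$ and $E=RR^\top$, with

$$L^\top L=\operatorname{diag}(z_1,\dots,z_r)\succ0,\qquad R^\top R=\operatorname{diag}(\eta_1,\dots,\eta_d),\qquad L^\top R=0 .$$

Both $[AL\ \ B]$ and $[L\ \ R]$ are $n\times(r+d)$ factors of $M$. There is therefore an orthogonal matrix $U$ with

$$[AL\ \ B]=[L\ \ R]\,U,\qquad U=\begin{bmatrix}a&b\\ c&f\end{bmatrix}.$$

Here $a=L^+AL$ is similar to $\hat A$, so its spectral radius is below one.

For $[a'\ \ b']$ near $[a\ \ b]$, let $\mathsf L([a'\ \ b'])$ be the solution of $\mathsf L=A\mathsf La'^\top+Bb'^\top$. Then $\mathsf L([a\ \ b])=L$. A change of reduced coordinates does not alter $\operatorname{col}Y$ in (2), so for $L'$ near $L$,

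$$\Phi(\operatorname{col}L')=\operatorname{col}\mathsf L\big(L'^+[AL'\ \ B]\big). \tag{6}$$

*Step 1: linearization.* For $K\in\mathbb R^{r\times d}$, set

$$U_\theta=\exp\left(\theta\begin{bmatrix}0&K\\ -K^\top&0\end{bmatrix}\right)U ,$$

with blocks $a_\theta,b_\theta,c_\theta,f_\theta$. Let $L_\theta=\mathsf L([a_\theta\ \ b_\theta])$ and $R_\theta=AL_\theta c_\theta^\top+Bf_\theta^\top$. Then $[L_\theta\ \ R_\theta]=[AL_\theta\ \ B]U_\theta^\top$. Differentiation at $\theta=0$ gives

$$\dot L=A\dot La^\top+RK^\top,\qquad \dot R=A\dot Lc^\top-LK. \tag{7}$$

The velocity of $[a_\theta\ \ b_\theta]$ is $K[c\ \ f]$. The pair entering (6) is

$$L_\theta^+[AL_\theta\ \ B]=[a_\theta\ \ b_\theta]+L_\theta^+R_\theta[c_\theta\ \ f_\theta].$$

Since $L^\top R=0$, its velocity is $T(K)[c\ \ f]$, where

$$
\begin{aligned}
T(K)&=K+(L^\top L)^{-1}(\dot L^\top R+L^\top\dot R)\\
&=(L^\top L)^{-1}(\dot L^\top R+L^\top A\dot Lc^\top).
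\end{aligned}\tag{8}
$$

Let $\iota(K)$ be the velocity of $\operatorname{col}L_\theta$. By (6), $D\Phi\circ\iota=\iota\circ T$.

If $\iota(K)=0$, then $\dot L=LN$ for some $N$. Applying $L^+$ to the first equation in (7) gives $N=aNa^\top$, so $\dot L=0$ and $T(K)=0$. Consequently, every nonzero eigenvalue of $T$ is an eigenvalue of $D\Phi$. The fixed point is not unstable, so

$$\operatorname{tr}T\le rd. \tag{9}$$

*Step 2: a lower bound on $T$.* The identity $a^\top a+c^\top c=I$ and the bound $\|A\|\le1$ give

$$\|A\dot La^\top\|_F^2+\|A\dot Lc^\top\|_F^2\le\|\dot L\|_F^2 .$$

Substituting $A\dot La^\top=\dot L-RK^\top$ yields

$$2\langle\dot L,RK^\top\rangle\ge\|RK^\top\|_F^2+\|A\dot Lc^\top\|_F^2 .$$

Using (8) and completing a square,

$$
\begin{aligned}
2\langle LK,L\,T(K)\rangle&=2\langle\dot L,RK^\top\rangle+2\langle LK,A\dot Lc^\top\rangle\\
&\ge\|RK^\top\|_F^2-\|LK\|_F^2 .
\end{aligned}
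$$

For $K=e_je_i^\top$, this reads $2z_jT(K)_{ji}\ge\eta_i-z_j$. Divide by $z_j$, sum over $i$ and $j$, and use (9):

$$\operatorname{tr}E\cdot\sum_{j=1}^rz_j^{-1}\le rd+2\operatorname{tr}T\le3rd .$$

*Step 3: conclusion.* In particular, $\operatorname{tr}E\le3rd\,\lambda_r(Z)$, and $\lambda_r(Z)=\lambda_r(\hat X)$.

If $\|E\|\ge\lambda_r(Z)$, then $\lambda_r(Z)\le\lambda_{r+1}(M)\le\lambda_{r+1}(X)$. Otherwise $\|E\|=\lambda_{r+1}(M)$, and $\operatorname{tr}E\le d\,\lambda_{r+1}(X)$. In both cases $\operatorname{tr}E\le3rd\,\lambda_{r+1}(X)$. Both bounds now follow from $\mathcal J\le\|O\|\operatorname{tr}E$. ∎

## APPENDIX B: Proof of Theorem 2

Since $(1-1/r)^r<0.4$, there are distinct $\pi_1,\dots,\pi_r\in(1-1/r,1)$ with $\prod_j\pi_j\le0.4$. Take a controllable single-input pair $(a,b)$ with these poles, in coordinates where

$$aa^\top+bb^\top=I .$$

The matrix $a$ has $r-1$ singular values equal to one, and the last equals $\det a\le0.4$. Hence $\|I-a\|\ge0.6$.

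For $\beta\in(0,1]$, let $X_\beta\succ0$ be the controllability Gramian of $(\beta a,(I-a)^{-1}b)$. It is continuous in $\beta$, and $X_1=(I-a)^{-1}(I-a)^{-\top}$. Thus

$$\lambda_r(X_1)\le0.6^{-2}<3,\qquad r(I-a^\top)^{-1}X_1^{-1}=r(I-a).$$

The last matrix has eigenvalues $r(1-\pi_j)\in(0,1)$. By continuity, one can fix $\beta<1$ such that

$$z:=\lambda_r(X_\beta)<3,\qquad r(I-\beta^2a^\top)^{-1}X_\beta^{-1}\ \text{ has spectral radius below }1. \tag{10}$$

For numbers $\beta_i\in[0,1)$ and $\eta_i>0$, define

$$
\begin{aligned}
A&=\operatorname{blkdiag}(\beta a,\ \beta_1,\dots,\beta_{d-1}),\\
B&=\operatorname{blkdiag}\big((I-a)^{-1}b,\ \sqrt{\eta_1},\dots,\sqrt{\eta_{d-1}}\big).
\end{aligned}
$$

Then $\|A\|<1$. As $q+p\ge n$, one can choose $C$ with $C^\top C=I-A^\top A$, so that $O=I$.

The span of the first $r$ coordinates is a regular fixed point. It has $\hat X=X_\beta$ and $E=\operatorname{blkdiag}(0,\eta_1,\dots,\eta_{d-1})$. Hence $\mathcal J=\sum_i\eta_i$ and $\hat\sigma_r^2=z$.

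Write nearby subspaces as column spaces of $V=[I\ \ \Delta^\top]^\top$, and let $\Delta_i$ be the rows of $\Delta$. Up to terms of second order in $\Delta$,

$$V^\top V=I,\qquad \hat A=\beta a,\qquad B\hat B^\top=BB^\top V .$$

To the same order, the upper block of $Y$ is $X_\beta$, and its remaining rows are $\eta_i\Delta_i(I-\beta_i\beta a^\top)^{-1}$. The derivative $D\Phi$ therefore acts row by row:

$$\Delta_i\longmapsto\eta_i\,\Delta_i\,(I-\beta_i\beta a^\top)^{-1}X_\beta^{-1}. \tag{11}$$

This map has spectral radius below one if $(\beta_i,\eta_i)=(\beta,r)$, by (10). The same is true if $\beta_i=0$ and $\eta_i<z$.

For item 2, take $(\beta_i,\eta_i)=(\beta,r)$ for all $i$. The fixed point is attracting, and $\mathcal J=r(d-1)>r(d-1)z/3$.

For item 1, take $(\beta_1,\eta_1)=(\beta,r)$, and take $(\beta_i,\eta_i)=(0,\eta)$ with $\eta<z$ for $i\ge2$. The fixed point is again attracting. The positive definite Gramian

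$$X=\operatorname{blkdiag}\big(X_\beta,\ r/(1-\beta^2),\ \eta I_{d-2}\big)$$

has at most $r$ eigenvalues above $z$. So $0<\sigma_{r+1}^2\le z$, and

$$\mathcal J/\sigma_{r+1}^2\ge r/z+(d-2)\eta/z .$$

Since $z<3$, this exceeds $r/3+d-2$ when $\eta$ is close to $z$. Remark 1 turns both triples into RENs. ∎

## APPENDIX C: Proof of Theorem 3

The proof counts, with signs, the zeros of $\xi$ at which $E$ is small. It uses the following standard facts [14], [15].

- The total index of a closed and relatively open part of the zero set of a homotopy of vector fields on a closed manifold does not depend on the homotopy parameter.
- Suppose that a closed submanifold $\mathcal Z$ consists of zeros, and that the derivative induces isomorphisms of its normal spaces with determinants of sign $\epsilon$. Then $\mathcal Z$ is isolated in the zero set, and its index is $\epsilon$ times its Euler characteristic.
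- The Euler characteristic $\chi(i,j)$ of $\mathrm{Gr}(i,i+j)$ is a Gaussian binomial coefficient evaluated at $-1$. It equals $\sum_I(-1)^{\operatorname{inv}I}$, summed over the $i$-element subsets of $\{1,\dots,i+j\}$. Here $\operatorname{inv}I$ counts the pairs $h<h'$ with $h\notin I$ and $h'\in I$. Its generating function is

$$g_j(x):=\sum_{i\ge0}\chi(i,j)x^i=\prod_{h=0}^{j}\big(1-(-1)^hx\big)^{-1}. \tag{12}$$

By (12), $\chi(i,j)>0$ whenever $i,j\ge0$ and $ij$ is even. Put $\chi(i,j)=0$ for $i<0$.

**Lemma 2.** *For almost every $(A,B)$ with $\|A\|<1$, each splitting of each order $k<n$ has $\operatorname{rank}E=\min(d,n-k)$. Moreover, $\operatorname{col}Z$ is a regular fixed point and a nondegenerate zero of $\xi$. The rank statement also holds for complex pairs, with adjoints in place of transposes.*

*Proof:* For $k=0$, $E=BB^\top$. Let $k\ge1$, and choose locally a smooth orthogonal frame $[V\ \ V_\perp]$ adapted to $\mathcal V$. On the open set of triples $(A,B,\mathcal V)$ with $\hat X\succ0$, put

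$$F=V^\top[AV\hat X^{1/2}\ \ B],\qquad F'=V_\perp^\top[AV\hat X^{1/2}\ \ B].$$

Then $(\mathcal V,\hat A,\hat B,AV_\perp,F')$ are local coordinates. The matrix $F$ depends only on $(\hat A,\hat B)$, and it has rank $k$ because $FF^\top=\hat X$.

In this frame $\xi=-F'F^\top$, which is a submersion in $F'$. Its zero set is therefore a manifold $\mathcal I$ of the same dimension as the space of pairs $(A,B)$.

On $\mathcal I$, the $n-k$ rows of $F'$ vary freely, locally, in the $d$-dimensional kernel of $F$, and $E=V_\perp F'F'^\top V_\perp^\top$. The matrix $\hat A$ is also free. The points of $\mathcal I$ where the rank or the regularity fails thus form a null set. Its projection to the pairs $(A,B)$ is null as well.

By Sard's theorem, almost every pair is a regular value of this projection, and this is equivalent to nondegeneracy of the corresponding zeros. The rank argument is identical over $\mathbb C$. ∎

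For such a pair, the *sign* of a splitting is the sign of $\det D\xi$ at $\operatorname{col}Z$. At order zero the sign is $+1$. Splittings of lower order also produce zeros of $\xi$, and the next lemma accounts for them.

**Lemma 3.** *Let $(A,B)$ be as in Lemma 2, and let $(Z,E)$ be a splitting of order $j$ and sign $\epsilon$. For $j<k<n$, put*

$$\mathcal Z=\{\mathcal V\in\mathrm{Gr}(k,n):\operatorname{col}Z\subseteq\mathcal V\subseteq\ker E\}.$$

*If $k>n-d$, this set is empty. Otherwise it is isolated in the zero set of $\xi$, with index $\epsilon(-1)^{d(k-j)}\chi(k-j,n-k-d)$.*

*Proof:* The first claim follows from $\dim\ker E=\max(n-d,j)$. If $k\le n-d$, then $\operatorname{rank}E=d$ and $\mathcal Z\cong\mathrm{Gr}(k-j,n-d-j)$.

Differentiate at $\mathcal V\in\mathcal Z$, with $\dot\Pi=\Delta+\Delta^\top$:

$$
\begin{aligned}
D\xi(\Delta)&=\Delta Z-E\Delta-\Pi^\perp A\dot ZA^\top\Pi,\\
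\dot Z&=\Delta Z+Z\Delta^\top+\Pi A\dot ZA^\top\Pi .
\end{aligned}\tag{13}
$$

Let $\Pi_1$ be the orthogonal projector onto $\operatorname{col}Z$, and put $\Pi_2=\Pi-\Pi_1$. If $\Delta\Pi_1=0$, then $\dot Z=0$ and $D\xi(\Delta)=-E\Delta$. On this invariant subspace, the kernel of $D\xi$ is the tangent space of $\mathcal Z$, and the other $d(k-j)$ eigenvalues are negative.

On the quotient by this subspace, substitute $N=\Delta Z$, which preserves orientation. The induced map becomes

$$N\longmapsto N-ENZ^+-\Pi^\perp A\dot ZA^\top\Pi_1,\qquad N=\Pi^\perp N\Pi_1. \tag{14}$$

It remains to show that its determinant has sign $\epsilon$.

Let $\mathcal T$ be the space of symmetric $H$ with $(I-\Pi_1)H(I-\Pi_1)=0$, and let $\mathcal P$ be the orthogonal projector onto $\mathcal T$. The operator

$$\mathcal DH=\mathcal P(H-AHA^\top)-EHZ^+-Z^+HE$$

on $\mathcal T$ does not depend on $\mathcal V$. Decompose $\mathcal T$ orthogonally into

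$$\mathcal T_1=\{H\in\mathcal T:H=\Pi H\Pi\},\qquad \mathcal T_2=\{N+N^\top:N=\Pi^\perp N\Pi_1\}.$$

On $\mathcal T_1$ one has $\langle H,\mathcal DH\rangle\ge(1-\alpha^2)\|H\|_F^2$. The diagonal block $\mathcal D_{11}$ therefore has positive determinant.

From $\Pi_2M=0$ and $M\succeq AZA^\top$, it follows that $\Pi_2A\Pi_1=0$. Hence $\Pi_2AHA^\top\Pi_2=0$ for all $H\in\mathcal T$. So, for $H$ with $\mathcal T_2$-component $N+N^\top$, the $\mathcal T_1$-component of $\mathcal DH$ vanishes exactly when $H$ is the matrix $\dot Z$ of (13).

Thus (14) is the Schur complement of $\mathcal D_{11}$, and its determinant has the sign of $\det\mathcal D$. The same calculation at order $j$, with $\mathcal V=\operatorname{col}Z$, identifies this sign as $\epsilon$. ∎

*Proof of Theorem 3.* Take $(A,B)$ as in Lemma 2, and assume that the eigenvalues $\lambda_j=\lambda_j(X)$ are distinct. This excludes only a further null set. Indeed, the discriminant of $X$ is rational in $(A,B)$, and it is nonzero when $A$ is half the lower shift and $B=[e_1\ \ 0]$.

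*Step 1: a level that no splitting attains.* If $E\ne0$, then $\|E\|=\lambda_j(M)$ for some $j$. Lemma 1 gives $0\preceq X-M\preceq\alpha^2(1-\alpha^2)^{-1}\|E\|I$. Hence, for this $j$,

$$(1-\alpha^2)\lambda_j\le\|E\|\le\lambda_j. \tag{15}$$

Put $\lambda_0=\infty$. Let $\ell$ be the largest index in $\{0,\dots,r\}$ with $\lambda_{\ell+1}<(1-\alpha^2)\lambda_\ell$, and choose $\mu$ strictly between these two numbers. By (15), no splitting has $\|E\|=\mu$.

Call a splitting *small* if $\|E\|<\mu$. By (15) and the maximality of $\ell$, a small splitting satisfies

$$\|E\|\le\lambda_{\ell+1}\le(1-\alpha^2)^{-r}\lambda_{r+1}.$$

Its fixed point satisfies (3), because $\mathcal J\le d\,\|O\|\,\|E\|$.

*Step 2: a homotopy with constant Gramian.* For $\theta\in[0,1]$, replace $A$ by $\theta A$, and $BB^\top$ by $X-\theta^2AXA^\top\succeq0$. The Gramian remains $X$, so (15) remains valid. The zeros of $\xi$ that come from small splittings therefore have a total index independent of $\theta$.

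At $\theta=0$, the zeros in $\mathrm{Gr}(k,n)$ are spanned by eigenvectors of $X$, indexed by $k$-element sets $I$. Such a zero is small exactly when $I\supseteq\{1,\dots,\ell\}$. By (13), the eigenvalues of $D\xi$ are $\lambda_i-\lambda_j$ with $i\in I$ and $j\notin I$, so its index is $(-1)^{\operatorname{inv}I}$. The total index of the small zeros is thus $\chi(k-\ell,n-k)$.

*Step 3: removing the lower orders.* Return to $\theta=1$. Let $\nu_k$ be the sum of the signs of the small splittings of order $k<n$. These are finite in number, by Lemmas 2 and 3 and compactness.

For $k>n-d$, Lemma 3 gives $\nu_k=\chi(k-\ell,n-k)$. For $k\le n-d$, it gives

$$\sum_{j=0}^k\nu_j(-1)^{d(k-j)}\chi(k-j,n-k-d)=\chi(k-\ell,n-k).$$

This triangular system has a unique solution. By (12),

$$g_{n-k}(x)=g_{d-1}(x)\,g_{n-k-d}\big((-1)^dx\big).$$

Comparing coefficients of $x^{k-\ell}$ shows that the solution is $\nu_j=\chi(j-\ell,d-1)$. In all cases, therefore,

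$$\nu_k=\chi\big(k-\ell,\ \min(n-k,d-1)\big).$$

If $s$ or $r-\ell$ is even, then $\nu_r>0$. Otherwise $r-1-\ell$ is even and nonnegative, so $\nu_{r-1}>0$. This proves the theorem. ∎

The same count with $\ell=0$ and $\mu>\lambda_1$ includes all splittings. It gives $\chi(r,s)>0$ for even $r$, which is the existence statement used after Theorem 4.

## APPENDIX D: Proof of Theorem 4

Two auxiliary lemmas are needed.

**Lemma 4.** *Let $(A_j,B_j)\to(A,B)$ with $\|A\|<1$, and let $(Z_j,E_j)$ be splittings of $(A_j,B_j)$ of order $r$. A subsequence converges to a splitting $(Z,E)$ of $(A,B)$ of order at most $r$. For every such limit, $\operatorname{rank}Z=r$ or $\operatorname{rank}E\le s$.*

*Proof:* The splittings are bounded by Lemma 1, and the defining conditions are closed. Clearly $\operatorname{rank}E\le n-r$.

Suppose that $\operatorname{rank}Z<r$ and $\operatorname{rank}E\ge d$. For large $j$, one has $0<\lambda_r(Z_j)<\lambda_d(E_j)$, and so $\lambda_{r+d}(M_j)\ge\lambda_r(Z_j)$. But $B_jB_j^\top$ has rank at most $d$, and Weyl's inequality gives

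$$\lambda_{r+d}(M_j)\le\lambda_r(A_jZ_jA_j^\top)\le\|A_j\|^2\lambda_r(Z_j)<\lambda_r(Z_j).$$

This is a contradiction. ∎

**Lemma 5.** *Let $J^\top=-J$ and $J^2=-I$, and put $A_*=\rho(I+J)/\sqrt2$ with $\rho>0$. Suppose that $A$ and $BB^\top$ commute with $J$, and that $\|A-A_*\|\le\rho/3$. Then, in every splitting, $Z$ and $E$ commute with $J$.*

*Proof:* Put $Z_\pm=(Z\pm JZJ^\top)/2$. The matrix $Z_+$ commutes with $J$, and $Z_-$ anticommutes with it. Matrices of these two types are orthogonal.

Since $ZM=MZ$, one has $\langle JZ-ZJ,M\rangle=0$. Now $JZ-ZJ=2JZ_-$, and $AZ_+A^\top+BB^\top$ commutes with $J$. Hence

$$\langle JZ_-,AZ_-A^\top\rangle=0 .$$

On the other hand,

$$A_*Z_-A_*^\top=\rho^2JZ_-,\qquad \|AZ_-A^\top-A_*Z_-A_*^\top\|_F\le\tfrac79\rho^2\|Z_-\|_F .$$

The same inner product is therefore at least $\tfrac29\rho^2\|Z_-\|_F^2$. So $Z_-=0$, and $E=M-Z$ commutes with $J$ as well. ∎

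*Proof of Theorem 4.* *Step 1: a basic pair.* Let $k$ be odd and $n'\ge k+s$. There is a real pair $(A_0,B_0)$ with $n'$ states, $d$ inputs and $\|A_0\|\le2\bar\alpha/3$ such that

$$\text{every splitting of order at most }k\text{ has order below }k\text{ and }\operatorname{rank}E=s+1. \tag{16}$$

To construct it, put $\rho=\bar\alpha/2$. Take a complex pair with $(k+s)/2$ states and $(s+1)/2$ inputs that satisfies the rank statement of Lemma 2, and whose state matrix is within $\rho/3$ of $\rho e^{i\pi/4}I$. Regard it as a real pair, with $J$ acting as multiplication by $i$.

By Lemma 5, all its real splittings are complex splittings, so their real orders are even. A real order $2j\le k$ is thus at most $k-1$. The real rank of $E$ is then $\min(s+1,k+s-2j)=s+1$.

Finally, pad both matrices with zeros, which is possible because $d\ge s+1$. This adds no splittings, since $M\preceq X$. Property (16) also survives any nonzero scaling of $B_0$.

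*Step 2: odd $r$.* Take $k=r$ and $n'=n$. By (16) and Lemma 4, no pair sufficiently close to $(A_0,B_0)$ has a splitting of order $r$. This proves item 2.

*Step 3: even $r$.* Take $k=r-1$ and $n'=n-1$. Write $B_0=[b\ \ B']$, where $b$ is the first column. Scale $B_0$ so that $|b|<\bar\alpha/3$ and its Gramian $X_0$ satisfies $\|X_0\|<\varepsilon$. Set

$$
A=\begin{bmatrix}0&0\\ b&A_0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\ 0&B'\end{bmatrix},
$$

and choose $C$ with $C^\top C=e_1e_1^\top$. Then $\|A\|<\bar\alpha$, $X=\operatorname{blkdiag}(1,X_0)$ and $O=e_1e_1^\top$. Consequently $\mathcal J_0=1$ and $\sigma_2^2<\varepsilon$. Any $\mathcal V$ containing $e_1$ has $\mathcal J=0$, because $C\Pi=C$ and $CA=0$. By continuity, the first two assertions of item 1 hold near this triple.

For any splitting of $(A,B)$, one has $M=\operatorname{blkdiag}(1,M')$ with $M'\preceq X_0\prec I$. The eigenvalue $1$ is simple, and $Z$ and $E$ commute with $M$. Hence either $Ze_1=e_1$ or $Ee_1=e_1$. In the first case,

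$$Z=\operatorname{blkdiag}(1,Z'),\qquad E=\operatorname{blkdiag}(0,E'),$$

where $(Z',E')$ is a splitting of $(A_0,B_0)$.

Now consider triples converging to $(A,B,C)$, each with a fixed point of order $r$. Let $(Z,E)$ be any limit point of their splittings. If $Ze_1=e_1$, then (16) gives $\operatorname{rank}Z<r$ and $\operatorname{rank}E=s+1$, which contradicts Lemma 4. So $Ee_1=e_1$.

The errors at these fixed points therefore tend to $\operatorname{tr}(OE)=1=\mathcal J_0$. It follows that, on some neighbourhood of $(A,B,C)$, every fixed point of order $r$ has $\mathcal J>(1-\varepsilon)\mathcal J_0$. ∎

## REFERENCES

[1] M. F. Shakib, "State dimension reduction of recurrent equilibrium networks with contraction and robustness preservation," arXiv:2508.02843, 2025.

[2] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Automat. Control*, vol. 69, 2024.

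[3] S. Gugercin, "An iterative SVD-Krylov based method for model reduction of large-scale dynamical systems," *Linear Algebra Appl.*, vol. 428, 2008.

[4] P. A. Regalia and M. Mboup, "Undermodeled adaptive filtering: An a priori error bound for the Steiglitz–McBride method," *IEEE Trans. Circuits Syst. II*, vol. 43, 1996.

[5] P. A. Regalia, M. Mboup, and M. Ashari, "On the existence of stationary points for the Steiglitz–McBride algorithm," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[6] M. Mboup et al., "A multivariable Steiglitz–McBride method: Stationary points and a priori error bound," *Int. J. Control*, vol. 68, pp. 125–153, 1997.

[7] G. Flagg, C. Beattie, and S. Gugercin, "Convergence of the iterative rational Krylov algorithm," *Systems Control Lett.*, vol. 61, pp. 688–691, 2012.

[8] S. Gugercin, R. V. Polyuga, C. Beattie, and A. van der Schaft, "Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems," *Automatica*, vol. 48, 2012.

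[9] T. Breiten and B. Unger, "Passivity preserving model reduction via spectral factorization," arXiv:2103.13194, 2021.

[10] Y. Chahlaoui and P. Van Dooren, "Model reduction of time-varying systems," in *Dimension Reduction of Large-Scale Systems*, Springer, 2005.

[11] L. Baratchart and M. Olivi, "Index of critical points in $l^2$-approximation," *Systems Control Lett.*, vol. 10, 1988.

[12] S. Lagauw, L. Kayser, and B. De Moor, "Porteous meets Walsh: Counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems," arXiv:2611.00258, 2026.

[13] U. M. Al-Saggaf and G. F. Franklin, "An error bound for a discrete reduced order model of a linear multivariable system," *IEEE Trans. Automat. Control*, vol. 32, 1987.

[14] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.

[15] R. P. Stanley, *Enumerative Combinatorics*, vol. 1, 2nd ed., Cambridge University Press, 2012.
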